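\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Wiring limits on balance and superclassical coding\\ in noisy neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent inhibition can make a population code far more precise than averaging alone. In a tightly balanced network of $N$ neurons the error falls as $1/N$ rather than $1/\sqrt N$. Such networks are wired all-to-all, whereas cortical circuits are not. We ask how precise a code can be on a given wiring diagram when every existing synapse may be tuned freely. We study the stationary encoding of a scalar by sigmoidal rate neurons with independent noise of fixed strength, no delays, and net inputs that stay bounded in mean square. For every wiring diagram we prove upper and lower bounds on the optimal error, in terms of the Lov\'asz number of the graph and an operator-norm relative of it. For random wiring with connection probability $p$, where $Np(1-p)\ge\log N$, we determine the optimum up to constants: it is $N^{-3/4}((1-p)/p)^{1/4}$. It is attained by synapses of equal magnitude on the scale of classical balance. The optimum for all-to-all wiring is $1/N$. Deleting any fixed fraction of the synapses at random therefore changes the exponent from $1$ to $3/4$, and no retuning of the others restores it. The lower bounds include noisy chaotic networks, and extend to nonzero stimuli encoded by spiking neurons with smooth bounded firing intensities.
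\end{abstract}

\section{Introduction}

The oldest remedy for unreliable components is redundancy \cite{vN}. Averaging $N$ independent noisy neurons leaves an error of order $1/\sqrt N$. Feedback offers a much better return. In the predictive coding networks of Boerlin, Machens and Den\`eve \cite{BMD,DM}, each neuron is driven by the difference between a stimulus and the population's estimate of it. The error then falls \emph{superclassically}, as $1/N$. The mechanism is \emph{tight balance}: feedforward and recurrent currents of order $N$ cancel to order one. It also has an anatomical price, since each neuron must hear from all the others that encode the same variable.

A different scaling arose from the study of irregular firing. A neuron with $K$ random inputs of strength $1/\sqrt K$ receives cancelling currents of order $\sqrt K$ \cite{vVS}. This \emph{classical balance} also suppresses population fluctuations \cite{Renart,Tetzlaff}. Kadmon, Timcheck and Ganguli \cite{KTG} placed both regimes in one model, with all-to-all rank-one feedback of adjustable strength $b$. Their mean-field theory gives a noise-induced readout variance of order $1/(Nb)$. The role of delays has since been analyzed in spiking networks \cite{Timcheck}; see \cite{Kadmon} for a review, and \cite{AM} for the debate over how strongly cortex is balanced.

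These theories prescribe the weights and then compute the error. They leave open what a circuit could achieve with better weights. The issue matters because most pairs of nearby pyramidal cells are not connected \cite{Song}. Can plasticity compensate for the missing synapses and recover tight balance? Is $\sqrt K$ a feature of untuned weights, or a limit on all weights? Could some asymmetric or chaotic network do better than predictive coding?

We answer these questions for the noisy circuit equations of \cite{KTG} without delays. We allow arbitrary weights on a given graph, and require only that each neuron's net input be bounded in mean square. The wiring diagram then limits the degree of balance (Sec.~\ref{sec:balance}), and the degree of balance limits the precision (Sec.~\ref{sec:precision}). In the other direction, we prove a covariance inequality for nonlinear networks with strong feedback, and use it to build codes on any graph (Sec.~\ref{sec:attain}). On random graphs the two directions meet, and classical balance turns out to be optimal (Sec.~\ref{sec:random}). All results hold at finite $N$ and use no mean-field approximation.

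The closest lower bounds that we know of come from control theory and systems biology. Bamieh, Tegling and coauthors \cite{Bamieh,Tegling} bound the performance of local feedback with limited control effort, for linear translation-invariant systems on lattices. Limits on noise suppression in reaction networks \cite{Lestas,Yan,Anderson} allow nonlinear control, but concern individual components rather than the effect of wiring on a population average. On the combinatorial side we use Lov\'asz's theta function \cite{Lovasz}, and the test matrix with which Juh\'asz estimated it on random graphs \cite{Juhasz}. Other borrowed tools are credited where they appear.

\section{Linearly decodable codes on an arbitrary wiring diagram}
\label{sec:model}

We measure time in membrane time constants. The potentials $h\in\R^N$, rates $r$ and net inputs $s$ obey
\begin{equation}\label{eq:circuit}
dh=(-h+s)\,dt+\sigma\,dW,\qquad s=Jr+I,\qquad r_i=\phi(h_i).
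\end{equation}
Here $W$ is a standard Brownian motion and $\sigma>0$ is fixed. The nonlinearity $\phi$ is smooth with bounded derivatives, increases from $-1$ to $1$, and satisfies
\[
0<\phi'\le1,\qquad |\phi''|\le L\phi',\qquad |\phi'''|\le L\phi'
\]
for some $L$. The standard example is $\phi=\tanh$. Since \eqref{eq:circuit} is an Ornstein--Uhlenbeck process with a bounded additional drift, it has a unique stationary law, and all its moments are finite. Expectations refer to this law unless we say otherwise. We write $f=-h+s$ for the drift and $D=\diag(\phi'(h_i))$ for the gains. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_q$ denote the Euclidean, operator and $L^q$ norms.

A \emph{wiring diagram} is a set $G$ of ordered pairs $(i,j)$, the allowed synapses from $j$ to $i$. We always allow self-couplings, although our codes on graphs will not use them. A \emph{code on $G$} consists of a matrix $J$ that vanishes outside $G$ and an input $I(x)\in\R^N$ for each stimulus $|x|\le1/2$. As in the adiabatic limit of \cite{KTG}, the stimulus is held constant. We fix a readout $w\in\{-1,1\}^N$ and set
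\[
\hat x=\frac1N\,w\cdot r,\qquad \varepsilon^2=\sup_{|x|\le1/2}\E(\hat x-x)^2 .
\]

We call the code \emph{$v$-balanced} if, for every stimulus,
\begin{equation}\label{eq:balanced}
\E s_i^2\le v\qquad\text{for all }i.
\end{equation}
The separate currents into a neuron may be arbitrarily large, but they must cancel to order one. This is the property shared by tight, classical and loose balance. Some such condition is needed: with $J=0$, huge inputs can pin each neuron at $\pm1$ and write $x$ in unary with error $O(1/N)$.

Let $\varepsilon_*(G)$ be the infimum of $\varepsilon$ over all $v$-balanced codes on $G$. Throughout, $c$ and $C$ are positive constants that depend only on $\phi,\sigma,v$, and $\asymp$ means equality up to such constants. We take $N\ge3$. Lower bounds on the error hold for every $v$. Upper bounds require $v\ge v_0$, for a constant $v_0=v_0(\phi,\sigma)$.

Two graph parameters control $\varepsilon_*$. The first is
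\[
\Theta(G)=\min\{\|B\|:\ B\in\R^{N\times N},\ B_{ij}=1\text{ for all }(i,j)\in G\},
\]
which lies between $1$ and $N$. The second is the Lov\'asz number \cite{Lovasz} of the graph of reciprocal connections,
\[
\vartheta(G)=\min\ \max_{1\le i\le N}\ (n_0\cdot n_i)^{-2}.
\]
The minimum is over unit vectors $n_0,n_1,\dots,n_N$ such that, for $i,j\ge1$, $n_i\perp n_j$ unless both $(i,j)$ and $(j,i)$ lie in $G$. For isolated neurons $\Theta=1$ and $\vartheta=N$. For all-to-all wiring $\Theta=N$ and $\vartheta=1$.

\begin{theorem}[Arbitrary wiring]\label{thm:general}
For $v\ge v_0$ and every wiring diagram $G$,
\[
\frac{c}{N\,\Theta(G)}\ \le\ \varepsilon_*^2(G)\ \le\ C\,\frac{\vartheta(G)\log^4N}{N^2}.
\]
\end{theorem}

\begin{theorem}[Random and clustered wiring]\label{thm:random}
Let $v\ge v_0$.
\begin{enumerate}
\item[(i)] Let each synapse between distinct neurons be present independently with probability $p$, where $Np(1-p)\ge\log N$. Put $K=pN$. With probability at least $1-1/N$,
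\begin{equation}\label{eq:law}
\varepsilon_*(G)\asymp\frac1{\sqrt N}\left(\frac{1-p}{K}\right)^{1/4}.
\end{equation}
This order is attained by giving every such synapse the weight $-c\,w_iw_j/\sqrt{K(1-p)}$.
\item[(ii)] Let the synapses be present independently with arbitrary probabilities $p_{ij}\le1-\rho$, where $\rho>0$, and let all expected in- and out-degrees be at most $K$. With probability at least $1-1/N$,
\[
\varepsilon_*^2(G)\ge\frac{c}{N\big(\sqrt{K/\rho}+\sqrt{\log N}/\rho\big)} .
\]
\item[(iii)] If all in- and out-degrees, counting self-couplings, are at most $K$, then $\varepsilon_*(G)\ge c/\sqrt{NK}$. Disjoint all-to-all clusters of size $K$ attain this order. In particular $\varepsilon_*\asymp1/N$ for all-to-all wiring.
\end{enumerate}
\end{theorem}

In these lower bounds the weights may be chosen with full knowledge of the realized graph. Part (ii) allows any dependence of connection probability on distance, cell type or tuning. It also covers any fixed diagram from which each synapse is deleted with probability $\rho$.

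\section{The wiring diagram limits the degree of balance}
\label{sec:balance}

We first need a notion of balance that applies to any matrix. Define
\[
b(J)=\frac1{\sqrt N}\max_{u\in[-1,1]^N}|Ju| .
\]
For the structured connectivity $J=-\frac bNww^T$ of \cite{KTG}, this equals $b$. In general it bounds the root-mean-square current delivered by any subpopulation, such as the excitatory one.

The next result uses very little about the neurons. It says that if they have private noise, then currents much larger than $\Theta(G)$ cannot be made to cancel.

\begin{theorem}\label{thm:balance}
Let $dr=F\,dt+dM$, where $(r,F)$ is an adapted, stationary, square-integrable process, and $M$ is a martingale with $\E M_i(t)M_j(t)=\nu_i\delta_{ij}t$. Suppose that $\nu_i\ge\nu>0$ and $\E F_i^2\le\Phi^2$ for all $i$. Then the covariance matrix $\Sigma$ of $r$ is invertible, and
\begin{equation}\label{eq:budget}
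\tr\Sigma^{-1}\le\frac{4\Phi^2}{\nu^2}\,N .
\end{equation}
If $J$ vanishes outside $G$ and $\Var(Jr)_i\le v$ for all $i$, then
\begin{equation}\label{eq:btheta}
b(J)\le\frac{2\Phi\sqrt v}{\nu}\,\Theta(G).
\end{equation}
\end{theorem}

\begin{proof}
Put $\tilde r=r-\E r$ and $R=\E[F\tilde r^T]$. Since $\E\tilde r\tilde r^T$ is constant in time, It\^o's product rule gives
\begin{equation}\label{eq:lyap}
R+R^T+\diag(\nu_i)=0 .
\end{equation}
If $\Sigma z=0$, then $Rz=0$, and \eqref{eq:lyap} forces $z=0$. So $\Sigma$ is invertible. Let $\zeta=\Sigma^{-1}\tilde r$, for which $\E|\zeta|^2=\tr\Sigma^{-1}$. Multiplying \eqref{eq:lyap} by $\Sigma^{-1}$ and taking the trace gives
\[
\nu\tr\Sigma^{-1}\le-2\,\E[F\cdot\zeta]\le2\Phi\sqrt N\,(\tr\Sigma^{-1})^{1/2},
\]
which is \eqref{eq:budget}.

Now let $\tilde s=J\tilde r$. Every weight is a covariance, $J_{ij}=\E[\tilde s_i\zeta_j]$. If $B=1$ on $G$, then $J_{ij}=B_{ij}J_{ij}$ for all $i,j$. Hence for $|y|=1$ and $u\in[-1,1]^N$,
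\[
y^TJu=\E\sum_{i,j}(y_i\tilde s_i)B_{ij}(u_j\zeta_j)
\le\|B\|\Big(\sum_iy_i^2\,\E\tilde s_i^2\Big)^{1/2}\big(\E|\zeta|^2\big)^{1/2}
\le\|B\|\sqrt v\;\frac{2\Phi\sqrt N}{\nu}.
\]
Maximizing over $y,u$ and minimizing over $B$ proves \eqref{eq:btheta}.
\end{proof}

Inequality \eqref{eq:budget} is a second-moment analogue of a Fisher information bound of Bogachev and R\"ockner \cite{BR}, and the last step is Schur's bound for entrywise products. We can read \eqref{eq:budget} as a budget. The total inverse variance is at most of order $N$, and feedback can only decide which directions receive it.

The theorem applies to every $v$-balanced code. Stationarity of $\E h_i^2$ gives $\E h_i^2=\E h_is_i+\sigma^2/2$, so $\E h_i^2\le v+\sigma^2$. By Markov's inequality,
\begin{equation}\label{eq:gain}
\E\phi'(h_i)\ge\gamma:=\tfrac12\min\{\phi'(z):z^2\le2(v+\sigma^2)\}>0 .
\end{equation}
It\^o's formula gives $F_i=\phi'(h_i)f_i+\frac{\sigma^2}2\phi''(h_i)$ and $\nu_i=\sigma^2\E\phi'(h_i)^2$. Thus $\E F_i^2\le C$ and $\nu_i\ge\sigma^2\gamma^2$, and we obtain
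\begin{equation}\label{eq:bC}
b(J)\le C\,\Theta(G).
\end{equation}

\section{The degree of balance limits the precision of the code}
\label{sec:precision}

For rank-one feedback, the mean-field variance of \cite{KTG} is $\sigma^2\langle\phi'\rangle^2/[2N(1+b\langle\phi'\rangle)]$, where $\langle\phi'\rangle$ is the average gain. Almost the same expression is a rigorous lower bound for every connectivity. The proof is a fluctuation--response argument in the spirit of \cite{DS}: a perturbation persists for a time of order at least $1/(1+b(J))$, and noise accumulates during that time.

\begin{theorem}\label{thm:precision}
For any $J$ and $I$ in \eqref{eq:circuit} and any readout $w\in\R^N$,
\[
\Var\hat x\ge\frac{\sigma^2\langle\phi'\rangle^2}{2N(1+b(J))},
\qquad\text{where}\quad\langle\phi'\rangle=\frac1N\sum_i|w_i|\,\E\phi'(h_i).
\]
\end{theorem}

\begin{proof}
Fix $T>0$ and let $V_t(h)=\E[\hat x(T)\mid h(t)=h]$. This function is smooth, with bounded derivatives in $h$ for $0\le t\le T$. Put $y_t=\nabla V_t(h(t))$ along a stationary trajectory. Then $\hat x(T)=V_0(h(0))+\sigma\int_0^Ty_t\cdot dW$, so
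\begin{equation}\label{eq:iso}
\sigma^2\int_0^T\E|y_t|^2\,dt\le\Var\hat x .
\end{equation}
Let $u_i=\operatorname{sign}(w_i)$ and $\chi(t)=\E[u\cdot y_t]$. Then $\chi(T)=\langle\phi'\rangle$ and $\chi(t)^2\le N\,\E|y_t|^2$. Differentiating the backward Kolmogorov equation in the direction $u$ gives
\[
\chi'(t)=\E\big[(u-JDu)\cdot y_t\big].
\]
Since $Du\in[-1,1]^N$, we have $|u-JDu|\le\sqrt N(1+b(J))$. It follows that $|(\chi^2)'|\le2N(1+b(J))\,\E|y_t|^2$. By \eqref{eq:iso}, for every $t\le T$,
\[
\langle\phi'\rangle^2\le\chi(t)^2+2N(1+b(J))\,\sigma^{-2}\Var\hat x .
\]
Also by \eqref{eq:iso}, $\min_t\chi(t)^2\le N\Var\hat x/(\sigma^2T)$. Let $T\to\infty$.
\end{proof}

Combining Theorem~\ref{thm:precision} with \eqref{eq:gain} and \eqref{eq:bC} proves the lower bound of Theorem~\ref{thm:general}. The bound holds for the variance alone, so removing the bias cannot evade it. It also holds for any real readout with $\sum_i|w_i|\ge cN$. We made no assumption of symmetry, low rank or absence of chaos.

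\paragraph{Spiking neurons.}
The same limit holds when the noise comes from spike generation. Let neuron $i$ fire with intensity $\lambda_i=\psi(s_i)$, where $s=Jr+I$. The trace $r_i$ jumps by one at each spike and obeys $\dot r_i=-r_i$ between spikes. We assume that $\psi$ is positive, smooth and bounded, with bounded derivatives.

\begin{theorem}\label{thm:spike}
In any stationary state of this spiking network in which $J$ vanishes outside $G$ and \eqref{eq:balanced} holds, we have $b(J)\le C\,\Theta(G)$. Moreover, for every readout $w\in\R^N$ and every $x$,
\[
\E(\hat x-x)^2\ge\frac{c\,x^2}{N\,\Theta(G)} .
\]
Here the constants depend only on $\psi$ and $v$.
\end{theorem}

The proof is in the Supplementary Material (SM).

\section{Nonlinear networks with strong feedback and small variance}
\label{sec:attain}

We now construct codes. Consider connectivities of the form
\begin{equation}\label{eq:class}
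J=-P+\mathcal J,\qquad 0\ne P\succeq0,\qquad P_{ii}\le1,\qquad\|\mathcal J\|\le\tfrac14,
\end{equation}
and put $Q=P+\frac14\Id$. The symmetric feedback $P$ may have any rank, and its norm may be as large as $N$. The remainder $\mathcal J$ need not be symmetric.

For linear neurons one expects a covariance of order $Q^{-1}$. For nonlinear neurons the stationary law is not explicit, and the large feedback is multiplied by gains that fluctuate by order one. We show that $Q^{-1}$ still controls the covariance of the rates. The loss depends on the local size of the drift, measured by
\begin{equation}\label{eq:Lambda}
\Lambda(h)^2=\max_{0\ne z\in\operatorname{range}P}\frac{\sum_i(1+f_i^2)\,\phi'(h_i)z_i^2}{\sum_i\phi'(h_i)z_i^2}\ \le\ 1+\max_if_i^2 .
\end{equation}

\begin{lemma}[Covariance inequality]\label{lem:cov}
Assume \eqref{eq:class}. The stationary mean $\E r$ depends continuously on $I$. For all $I,z\in\R^N$ and $q\ge2$,
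\begin{align}
\|z\cdot(h-\E h)\|_q&\le C\sqrt q\,(z^TQz)^{1/2},\label{eq:a}\\
\|z\cdot(r-\E r)\|_q&\le Cq\,N^{1/q}\,\|\Lambda\|_q\,(z^TQ^{-1}z)^{1/2},\label{eq:b}\\
\Var(z\cdot r)&\le C\,\E[\Lambda^4]\;z^TQ^{-1}z .\label{eq:c}
\end{align}
\end{lemma}

The proof is in the SM. In the lemma and in the rest of this section, the constants in upper bounds depend only on $\phi$ and $\sigma$.

\paragraph{Removing the bias.}
For every $J$ in \eqref{eq:class} and $|x|\le1/2$, there is an input $I(x)$ such that
\begin{equation}\label{eq:input}
\E\hat x=x,\qquad\E h=\mu w,\qquad s=\mu w+J(r-\E r),\qquad|\mu|\le\mu_0(\phi,\sigma).
\end{equation}
To see this, note that $\Var h_i\le C$ for every input, by \eqref{eq:a}. By Chebyshev's inequality we can therefore choose $\mu_0$ such that $\E h=\pm\mu_0w$ implies $\pm\E\hat x>1/2$. Given $(\bar r,\mu)\in[-1,1]^N\times[-\mu_0,\mu_0]$, apply the input $I=\mu w-J\bar r$. Map $(\bar r,\mu)$ to $(\E r,\ \mu+x-\E\hat x)$, clipping the last coordinate to $[-\mu_0,\mu_0]$. This map is continuous, so Brouwer's theorem gives a fixed point. At that point $\E h=\E s=\mu w$. The choice of $\mu_0$ excludes $\mu=\pm\mu_0$, and hence $\E\hat x=x$.

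We use this input from now on. To verify \eqref{eq:balanced} it then suffices to bound $\Var s_i$. The fluctuating part of $s_i$ is $z\cdot(r-\E r)$, where $z$ is the $i$th row of $J$. Since $PQ^{-1}P\preceq P$ and $Q^{-1}\preceq4\,\Id$, this row satisfies
\begin{equation}\label{eq:row}
(z^TQ^{-1}z)^{1/2}\le\sqrt{P_{ii}}+2\|\mathcal J\| .
\end{equation}

\paragraph{Rank-one feedback with disorder.}
For rank-one feedback $\Lambda$ is a population average, and we lose only a constant.

\begin{proposition}\label{prop:rankone}
Let $J=-\frac\kappa Nww^T+\mathcal J$, where $0<\kappa\le N$ and $\|\mathcal J\|\le1/4$. With the inputs \eqref{eq:input}, the code is $v_0$-balanced and
\[
\varepsilon^2\asymp\frac1{N(1+\kappa)} .
\]
\end{proposition}

\begin{proof}
Put $H=1+|h|/\sqrt N$, $\bar D=\frac1N\sum_i\phi'(h_i)$ and $Z=\kappa(\hat x-x)$. By \eqref{eq:a} and \eqref{eq:input}, $\|H\|_q\le C\sqrt q$. Since $\phi'(z)\ge\phi'(0)e^{-L|z|}$, Jensen's inequality gives $1/\bar D\le Ce^{LH}$. So each moment of $H$ and of $1/\bar D$ is bounded uniformly in $N$ and $\kappa$.

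By \eqref{eq:input}, $f=-Zw+e$ with $|e|\le C\sqrt NH$. Consequently
\begin{equation}\label{eq:Lrank}
\Lambda^2\le1+2Z^2+CH^2/\bar D .
\end{equation}
By It\^o's formula, $Z$ has drift $\kappa(-\bar DZ+O(H))$. Its quadratic variation grows at rate at most $\kappa^2\sigma^2/N\le\kappa\sigma^2$. Stationarity of $\E Z^8$, after division by $\kappa$, and then Young's inequality give
\[
\E[\bar DZ^8]\le C\,\E\big[H|Z|^7+Z^6\big]\le\tfrac12\E[\bar DZ^8]+C\,\E\big[H^8\bar D^{-7}+\bar D^{-3}\big].
\]
Thus $\E[\bar DZ^8]\le C$, and $\E Z^4\le(\E[\bar DZ^8]\,\E[\bar D^{-1}])^{1/2}\le C$. By \eqref{eq:Lrank}, $\E\Lambda^4\le C$.

Now \eqref{eq:c} and \eqref{eq:row} give $\Var s_i\le C$. Since $w^TQ^{-1}w=N/(\kappa+\frac14)$, \eqref{eq:c} also gives the upper bound on $\varepsilon^2$. The lower bound follows from Theorem~\ref{thm:precision} and \eqref{eq:gain}, because $b(J)\le\kappa+\frac14$.
\end{proof}

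With these inputs, the proposition establishes the variance scaling predicted in \cite{KTG} uniformly from loose to tight balance, for any weight disorder of norm at most $1/4$.

\paragraph{A code on every graph.}
We now prove the upper bound of Theorem~\ref{thm:general}. Take optimal vectors $n_0,\dots,n_N$ in the definition of $\vartheta=\vartheta(G)$, and set
\[
n_i'=\frac{w_i\,n_i}{\sqrt\vartheta\;(n_0\cdot n_i)},\qquad\Gamma_{ij}=n_i'\cdot n_j' .
\]
The matrix $\Gamma$ vanishes outside $G$, and $\Gamma_{ii}\le1$. Projecting $\sum_iz_in_i'$ on $n_0$ shows that $z^T\Gamma z\ge(w\cdot z)^2/\vartheta$. For $0<\beta\le1/4$, let $P=\beta\Gamma$ and $\mathcal J=\diag(P_{ii})$. Then $J$ satisfies \eqref{eq:class}, vanishes outside $G$ and has zero diagonal. Also $Q\succeq\beta ww^T/\vartheta$, so $w^TQ^{-1}w\le\vartheta/\beta$.

It remains to bound $\Lambda$. Take $q=4+\log N$, so that $N^{1/q}\le e$. The drift is $f_i=(s_i-\E s_i)-(h_i-\E h_i)$. Combining \eqref{eq:Lambda}, \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:row},
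\[
\|\Lambda\|_q\le1+N^{1/q}\max_i\|f_i\|_q\le C\sqrt q+Cq\sqrt\beta\,\|\Lambda\|_q .
\]
The left side is finite. Choosing $\beta=c/q^2$ with $c$ small, we obtain $\|\Lambda\|_q\le C\sqrt q$, and hence $\E\Lambda^4\le Cq^2$. Finally, \eqref{eq:c} gives
\[
\Var s_i\le Cq^2\beta\le C,\qquad\Var(w\cdot r)\le Cq^2\vartheta/\beta\le Cq^4\vartheta .
\]
This completes the proof of Theorem~\ref{thm:general}.\qed

\section{From classical to tight balance on random graphs}
\label{sec:random}

We use the following bound of Bandeira and van Handel \cite[Corollary 3.12 and Remark 3.13]{BvH}, applied to the symmetric dilation. Let $X$ be an $N\times N$ matrix with independent centered entries bounded by $\ell$. Suppose that the variances in each row and each column sum to at most $\varsigma^2$. Then, with probability at least $1-1/N$,
\begin{equation}\label{eq:BvH}
\|X\|\le C\big(\varsigma+\ell\sqrt{\log N}\big),
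\end{equation}
where $C$ is universal.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $A$ be the adjacency matrix of $G$ with its diagonal set to zero.

(ii) Put $B_{ii}=1$ and $B_{ij}=(A_{ij}-p_{ij})/(1-p_{ij})$ for $i\ne j$. Then $B=1$ on $G$. The off-diagonal entries are centered, are bounded by $1/\rho$, and have variance $p_{ij}/(1-p_{ij})\le p_{ij}/\rho$. By \eqref{eq:BvH}, $\Theta(G)\le C(\sqrt{K/\rho}+\sqrt{\log N}/\rho)$. Theorem~\ref{thm:general} gives the claim.

(i) Put $\varsigma=\sqrt{K(1-p)}$, so that $\varsigma^2\ge\log N\ge1$. By \eqref{eq:BvH}, with probability at least $1-1/N$ both $\|A-\E A\|$ and $\|A-p\mathbf 1\mathbf 1^T\|$ are at most $C_0\varsigma$, for a universal $C_0\ge1$. On this event the same matrix $B$ gives
\[
\Theta(G)\le1+\frac{C_0\varsigma}{1-p}\le C\sqrt{\frac K{1-p}},
\]
which proves the lower bound in \eqref{eq:law}. For the upper bound, take $J_{ij}=-w_iw_jA_{ij}/(4C_0\varsigma)$. Then $J=-\frac\kappa Nww^T+\mathcal J$ with
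\[
\kappa=\frac{K}{4C_0\varsigma}=\frac1{4C_0}\sqrt{\frac K{1-p}}\le N,\qquad
\|\mathcal J\|=\frac{\|A-p\mathbf 1\mathbf 1^T\|}{4C_0\varsigma}\le\frac14 .
\]
Proposition~\ref{prop:rankone} applies.

(iii) The matrix $B=\Id+A$ has row and column sums at most $K$, so $\Theta(G)\le K$. Within an all-to-all cluster of size $K$, take $J_{ij}=-w_iw_j/4$ for $i\ne j$. This is Proposition~\ref{prop:rankone} for $K$ neurons, with $\kappa=K/4$ and $\mathcal J=\Id/4$; its proof works for every $K\ge1$. The sum of $w_ir_i$ over a cluster thus has mean $Kx$ and variance at most $C$. The $N/K$ clusters are independent, so $\varepsilon^2\le C/(NK)$.
\end{proof}

Equation \eqref{eq:law} connects the two regimes of balance. Whenever $p$ stays away from one, the largest attainable balance is of order $\sqrt K$, the classical value. It approaches the tight value $N$, up to logarithms, only when each neuron is missing a polylogarithmic number of its possible inputs.

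\section{Discussion}

We have treated the weights of a noisy network as free and its wiring as the constraint. For rate networks without delays and with net inputs bounded in mean square, we find: (1) the degree of balance is at most a constant times $\Theta(G)$; (2) superclassical scaling requires $b(J)\to\infty$, whatever the form of $J$; (3) the error $1/N$ of all-to-all predictive coding is optimal; (4) on random graphs with $p$ bounded away from one and at least logarithmic degree, classical balance is optimal, with error $N^{-1/2}K^{-1/4}$; (5) the same number of synapses arranged in all-to-all clusters gives the smaller error $N^{-1/2}K^{-1/2}$; and (6) every graph supports an error of at most $\sqrt{\vartheta(G)}/N$, up to logarithms.

Findings (4) and (5) separate two kinds of plasticity. On a random graph, synapses of equal magnitude with suitable external inputs are already optimal, and further changes of weight gain at most a constant factor. Improving the exponent requires changing which neurons are connected.

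Several questions remain. The bounds of Theorem~\ref{thm:general} do not match on every graph; the complete bipartite graph is an example. For spiking neurons we have proved only lower bounds on the error, and these do not cover integrate-and-fire neurons with hard thresholds. Our lower bounds also need intrinsic noise. They say nothing about purely deterministic chaos, which \cite{KTG} predicts to be suppressed more strongly by balance.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary material}

\section{Proof of the covariance inequality}

We bound fluctuations by bounding the response of the network to a shift of its noise. Start \eqref{eq:circuit} from $h(0)=0$ and fix a horizon $T$. Until the last step, expectations refer to this process. Let $\eta$ be an adapted process, put $|\eta|_T^2=\int_0^T|\eta|^2dt$, and assume $\E|\eta|_T^2<\infty$. Define the linear responses $\delta$ of the potentials and $a$ of the rates by
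\begin{equation}\label{eq:tangent}
\dot\delta=-\delta+Ja+\eta,\qquad a=D\delta,\qquad\delta(0)=0 .
\end{equation}
We use three quadratic forms and a weight:
\[
\mathcal E=\delta^TQ^{-1}\delta,\qquad m=\delta^TD\delta,\qquad\mathcal F=a^TPa,\qquad\omega(t)=e^{-(T-t)/2}.
\]
Note that $|a|^2\le m$.

\subsection{Response of the membrane potentials}

In the metric $Q^{-1}$ the strong feedback is dissipative for any positive gains. This is the device behind the $H^{-1}$ theory of nonlinear diffusion \cite{Brezis}. Write $J=-Q+(\mathcal J+\frac14\Id)$, where the last matrix has norm at most $1/2$. Since $|Q^{-1}\delta|\le2\sqrt{\mathcal E}$,
\[
\tfrac12\dot{\mathcal E}\le-\mathcal E-m+\sqrt{\mathcal Em}+2\sqrt{\mathcal E}\,|\eta| .
\]
By Young's inequality,
\begin{equation}\label{eq:E1}
\dot{\mathcal E}\le-\tfrac12\mathcal E-m+8|\eta|^2 .
\end{equation}
Therefore, on every sample path,
\begin{equation}\label{eq:E2}
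\sup_{t\le T}\mathcal E(t)\le8|\eta|_T^2,\qquad\int_0^T\omega m\,dt\le8|\eta|_T^2 .
\end{equation}

The difference of two solutions of \eqref{eq:circuit} whose drives differ by $\eta$ also obeys \eqref{eq:E1}. One only replaces the entries of $D$ by difference quotients of $\phi$, which lie in $(0,1]$. This has three consequences. First, taking $\eta=0$, the process converges to its stationary law, together with all moments. Second, taking $\eta$ constant, the stationary mean of $r$ is continuous in $I$. Third, $z\cdot h(T)$ is Lipschitz under Cameron--Martin shifts of $W$, with constant $\sigma(8z^TQz)^{1/2}$. By Gaussian concentration \cite{Ledoux}, a functional with Lipschitz constant $\ell$ has centered $L^q$ norm at most $C\ell\sqrt q$. Letting $T\to\infty$ proves \eqref{eq:a}.

\subsection{Response of the firing rates}

By It\^o's formula, with derivatives of $\phi$ evaluated at $h_i$,
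\[
da_i=\Big[-a_i+\phi'\,(-Pa+\mathcal Ja+\eta)_i+\delta_i\big(\phi''f_i+\tfrac{\sigma^2}2\phi'''\big)\Big]dt+\sigma\phi''\delta_i\,dW_i .
\]
Put $\pi=D^{1/2}Pa$. The drift of $\mathcal F$ is
\[
-2\mathcal F-2|\pi|^2+2\pi\cdot D^{1/2}(\mathcal Ja+\eta)
+2\sum_i(Pa)_i\delta_i\big(\phi''f_i+\tfrac{\sigma^2}2\phi'''\big)
+\sigma^2\sum_iP_{ii}(\phi''\delta_i)^2 .
\]
The third term is at most $2|\pi|(\sqrt m+|\eta|)$. For the fourth, use $|\phi''|,|\phi'''|\le L\phi'$, Cauchy--Schwarz, and the definition \eqref{eq:Lambda} with $z=Pa$. This bounds it by $C\Lambda|\pi|\sqrt m$. The fifth is at most $Cm$. Because the noise is independent across neurons, this term involves only the diagonal of $P$, and not its norm. Absorbing the factors $|\pi|$ into $-2|\pi|^2$ and using $\Lambda\ge1$, we get
\begin{equation}\label{eq:F1}
\text{drift of }\mathcal F\ \le\ -2\mathcal F+C\Lambda^2m+C|\eta|^2 .
\end{equation}

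Next, $m=a\cdot\delta\le(a^TQa\;\mathcal E)^{1/2}$ and $a^TQa\le\mathcal F+m/4$. These imply
\begin{equation}\label{eq:interp}
m\le2\sqrt{\mathcal F\mathcal E}+\mathcal E/4,\qquad a^TQa\le2(\mathcal F+\mathcal E).
\end{equation}
Inserting the first inequality into \eqref{eq:F1} gives a second bound,
\begin{equation}\label{eq:F2}
\text{drift of }\mathcal F\ \le\ -\mathcal F+C\Lambda^4\mathcal E+C|\eta|^2 .
\end{equation}

We now apply Lenglart's inequality \cite[Proposition IV.4.7]{RY}. It concerns continuous adapted processes $U\ge0$ and $S$ starting at zero, with $S$ increasing. If $\E U_\tau\le\E S_\tau$ for all bounded stopping times $\tau$, then $\E\sqrt{U_T}\le3\,\E\sqrt{S_T}$. Take $U=\omega\mathcal F$. By \eqref{eq:F1}, \eqref{eq:F2}, localization and Fatou's lemma, the hypothesis holds for each of
\[
S_t=C\int_0^t\omega\,(\Lambda^2m+|\eta|^2)\,dt',\qquad
S_t=C\int_0^t\omega\,(\Lambda^4\mathcal E+|\eta|^2)\,dt' .
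\]
For the first choice, note that $m\le|\delta|^2\le\|Q\|\mathcal E\le2N\mathcal E$. H\"older's inequality and \eqref{eq:E2} then give
\[
\int_0^T\omega\Lambda^2m\le\Big(\int_0^T\omega\Lambda^qm\Big)^{2/q}\Big(\int_0^T\omega m\Big)^{1-2/q}
\le C\Big(N\int_0^T\omega\Lambda^q\Big)^{2/q}|\eta|_T^2 .
\]
For the second choice, we bound $\mathcal E$ directly by \eqref{eq:E2}. Together with \eqref{eq:interp}, this yields
\begin{equation}\label{eq:response}
\E\big(a(T)^TQa(T)\big)^{1/2}\le C\,\E\big[(1+\Xi)\,|\eta|_T\big]
\end{equation}
for each of the random variables
\[
\Xi=\Big(N\int_0^T\omega\Lambda^q\,dt\Big)^{1/q}\qquad\text{and}\qquad\Xi=\Big(\int_0^T\omega\Lambda^4\,dt\Big)^{1/2}.
\]

\subsection{From responses to fluctuations}

Let $Y=z\cdot(r(T)-\E r(T))$. This variable is bounded and has a bounded Malliavin derivative. Gaussian integration by parts \cite[Section 1.3]{Nualart} gives, for every $\eta$ as above,
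\[
\E\Big[Y\int_0^T\eta\cdot dW\Big]=\sigma\,\E[z\cdot a(T)] .
\]
Put $Y^*=|Y|^{q-1}\operatorname{sign}Y$. By martingale representation, choose $\eta$ so that $\int_0^T\eta\cdot dW=Y^*-\E Y^*$. Let $q'=q/(q-1)$. Burkholder's inequality \cite{Burkholder} bounds the $L^{q'}$ norm of the square function of a martingale by $q-1$ times that of its terminal value. Hence
\[
\big\||\eta|_T\big\|_{q'}\le(q-1)\|Y^*-\E Y^*\|_{q'}\le2q\,\|Y\|_q^{q-1}.
\]
Using \eqref{eq:response} and H\"older's inequality,
\[
\|Y\|_q^q=\sigma\,\E[z\cdot a(T)]\le Cq\,(z^TQ^{-1}z)^{1/2}\,\|1+\Xi\|_q\,\|Y\|_q^{q-1}.
\]

Finally let $T\to\infty$ at fixed $N$. The function $\Lambda$ is continuous and grows at most linearly in $h$. So for each $k$, the integral $\int_0^T\omega\,\E\Lambda^k\,dt$ tends to twice the stationary value of $\E\Lambda^k$. The first choice of $\Xi$ proves \eqref{eq:b}. The second, with $q=2$, proves \eqref{eq:c}.\qed

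\section{The lower bound for spiking networks}

We prove Theorem~\ref{thm:spike}. Each $r_i$ is dominated by a Poisson shot noise of rate $\sup\psi$, so its moments are bounded by constants. Theorem~\ref{thm:balance} applies with $F=\lambda-r$ and
\[
\nu_i=\E\psi(s_i)\ge\tfrac12\min\{\psi(z):z^2\le2v\}.
\]
It gives $b(J)\le C\Theta$, where $\Theta=\Theta(G)\ge1$. Hence
\begin{equation}\label{eq:Jr}
\E|Jr|^2=|J\,\E r|^2+\sum_i\Var s_i\le CN\Theta^2 .
\end{equation}

To bound the variance, we compute the response to speeding up all spike trains together, as in kinetic uncertainty relations \cite{DTB}. Let $\Delta_iV$ denote the change in a function $V(r)$ when $r_i$ increases by one. The generator of the network is
\[
\mathcal LV=-r\cdot\nabla V+\sum_i\lambda_i\Delta_iV .
\]
Let $V_t(r)=\E[\hat x(T)\mid r(t)=r]$. The jump part of $\mathcal L$ is a bounded operator on $C_b^2$, and the leak flow does not increase the $C_b^2$ norm. By Duhamel's expansion, $V_t$ is therefore a linear function plus an element of $C_b^2$, which justifies the differentiations below. The martingale $V_t(r(t))$ gives
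\begin{equation}\label{eq:jumpvar}
\int_0^T\E\sum_i\lambda_i(\Delta_iV_t)^2\,dt\le\Var\hat x .
\end{equation}

Let $\dot\delta=-\delta+r$ with $\delta(0)=0$. Differentiating $\partial_tV+\mathcal LV=0$ in $r$ shows that $\nabla V_t(r(t))$ has drift $\nabla V_t-\sum_i(\nabla\lambda_i)\Delta_iV_t$. Thus
\[
\frac d{dt}\E[\delta\cdot\nabla V_t]=\E[r\cdot\nabla V_t]-\E\sum_i\psi'(s_i)(J\delta)_i\,\Delta_iV_t .
\]
Stationarity gives $\E\mathcal LV_t=0$, so the first term on the right equals $\E\sum_i\lambda_i\Delta_iV_t$. Integrating, and using $\nabla V_T=w/N$, we obtain
\[
(1-e^{-T})\,\E\hat x=\int_0^T\E\sum_i\big[\lambda_i-\psi'(s_i)(J\delta)_i\big]\Delta_iV_t\,dt .
\]
A positive function on $\R$ satisfies $\psi'^2\le2\psi\sup|\psi''|$. Also $\E|J\delta(t)|^2\le Ct^2N\Theta^2$ by \eqref{eq:Jr}. Cauchy--Schwarz and \eqref{eq:jumpvar} therefore give
\[
(1-e^{-T})^2(\E\hat x)^2\le CN\,(T+T^3\Theta^2)\Var\hat x .
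\]
Taking $T=1/\Theta$ yields $\Var\hat x\ge\alpha(\E\hat x)^2$ with $\alpha=c/(N\Theta)\le1$. Finally,
\[
\E(\hat x-x)^2\ge\alpha(\E\hat x)^2+(\E\hat x-x)^2\ge\alpha x^2/2,
\]
which completes the proof.\qed

\end{document}
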